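# How Many Released Distances Does a Grid Need? Tight Bounds for Concatenation and a Cell-Probe Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan and Li (2022) release all distances of a weighted $\sqrt V\times\sqrt V$ grid under differential privacy. They add noise to $O(V^{3/2})$ distances and obtain each remaining distance as a sum of three of these, with error $\tilde O(V^{3/4})$. We determine how far this design can be improved. For sums of $k\le\log V$ distances, the number of pairs needed in the worst case is $\Theta(kV^{1+1/k})$, and we also give the tight bound for larger $k$. When the pairs and the noise are independent of the data, the best error is $\tilde\Theta(V^{1/2+1/(2k)})$ for $k\le\log V$ and fixed small privacy parameters. Three pieces therefore allow error $\tilde O(V^{2/3})$ and no smaller exponent.

The exponent $1+1/k$ remains necessary when the released numbers are arbitrary. For fixed $k$, a table from which a deterministic procedure recovers every distance by reading $k$ words of polylogarithmic length needs $V^{1+1/k-o(1)}$ words, already for polynomially bounded integer weights. With $\tilde O(V)$ words, $\Omega(\log V/\log\log V)$ reads are necessary. To our knowledge, this is the first unconditional superconstant query lower bound for static exact distance oracles on weighted planar graphs.

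## 1 Introduction

Travel times on a road map are computed from the movements of individuals, while the map itself is public. Sealfon (2016) modeled this situation as a public graph with private edge weights and asked for all pairwise distances under differential privacy (DP).

For grids, Fan and Li (2022) obtained additive error $\tilde O(V^{3/4})$ by cutting each shortest path into three pieces at block boundaries. Since then, the error has fallen to $\tilde O(\sqrt V)$ on all graphs (Fan, Li and Li, 2022; Chen et al., 2023). On planar graphs it has fallen further, to $V^{1/4+o(1)}$ (Fan, Liu and Zou, 2026) and $\tilde O(V^{1/4})$ (Tofighi Mohammadi and Ebrahimi, 2026). The last exponent is optimal for planar graphs (Bodwin et al., 2024; Fan, Liu and Zou, 2026).

The algorithm of Fan and Li has a feature that these error bounds do not address: its output is small, and every answer is assembled from very few released numbers. On a rooted tree this is easy, since each distance is determined by three of the $V$ distances to the root. In this paper, we ask how many numbers a grid needs when each answer may use $k$ of them. Logarithms are to base two, and we write

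$$
\lambda_k=\begin{cases}kV^{1/k}, & 1\le k\le\log V,\\[2pt] \log V/\log(2k/\log V), & \log V<k\le V.\end{cases}
$$

Our results are as follows.

- **Concatenation (Theorem 3.2).** A set of pairs from which every distance can be concatenated in $k$ pieces is called an exact $k$-hopset. We show that its worst-case size on the grid is $\Theta(V\lambda_k)$. The upper bound uses one set for all weights, while the lower bound allows the set to depend on the weights. In particular, linear-size exact hopsets for weighted planar graphs need $V^{\Omega(1)}$ hops.

  The case $k=2$ was known up to logarithmic factors (Gavoille et al., 2004), as was a near-linear upper bound for $k=O(\log V)$ (Cohen, 1996). The hopset lower bounds of Bodwin and Hoppenworth (2023) and Kadria and Roditty (2026) concern general graphs.

- **Arbitrary tables (Theorem 4.3).** For fixed $k$, the bound $V^{1+1/k-o(1)}$ survives if subtraction and auxiliary vertices are allowed. It also holds in the cell-probe model with deterministic queries and words of polylogarithmic length. There, near-linear space forces $\Omega(\log V/\log\log V)$ probes. These bounds tolerate any additive error that is independent of the weights. They do not use privacy, so they apply however the table is produced.

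  Planar graphs have exact oracles with $V^{1+o(1)}$ space and polylogarithmic query time, and others with $\tilde O(V)$ space and $V^{o(1)}$ query time (Charalampopoulos et al., 2023). The earlier cell-probe lower bounds for static distance oracles that we know, such as that of Sommer, Verbin and Yu (2009), use nonplanar graphs.

- **Error (Theorem 5.1).** Suppose that a mechanism adds data-independent noise, with arbitrary correlations, to a fixed set of distances and then concatenates $k$ of them. Its error is $\Omega(\sqrt{V\lambda_k}/\epsilon)$ for $\epsilon<1$ and $\delta\le\epsilon/30$. This is tight up to logarithmic factors when $k\le\log V$. The result concerns this class only, and the recent planar mechanisms lie outside it.

The main new ingredient is Lemma 4.1. It shows that a collection of shortest paths has large linear rank whenever its ends are spread out at any one scale.

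## 2 Background: Private Graph Model and Grid Lines

The grid has vertex set $\{1,\dots,N\}^2$ and edge set $E$, and $V=N^2$ is sufficiently large. For nonnegative weights $w$, let $d_w(u,v)$ be the distance between $u$ and $v$.

**Definition 2.1 (Sealfon, 2016).** A mechanism $\mathcal A$ is $(\epsilon,\delta)$-DP if
$$\Pr[\mathcal A(w)\in O]\le e^\epsilon\Pr[\mathcal A(w')\in O]+\delta$$
for every event $O$ and all $w,w'$ with $\|w-w'\|_1\le1$.

**Definition 2.2.** Let $H$ be a set of vertex pairs. A *$k$-chain* from $s$ to $t$ is a sequence $s=u_0,\dots,u_j=t$ with $j\le k$ and all consecutive pairs in $H$. We call $H$ a *$k$-hopset* for $w$ if every $s,t$ have a $k$-chain with $\sum_i d_w(u_i,u_{i+1})=d_w(s,t)$.

Grid edges used in chains count toward $|H|$. This differs from the usual convention by at most $2V$.

**Technical tools.** Our hard instances use the consistent digital lines of Christ, Pálvölgyi and Stojaković (2012). Bit-reversal paths also appear in the lower bounds of Vassilevska Williams, Xu and Xu (2024) and Tofighi Mohammadi and Ebrahimi (2026). Lemma 2.3 is essentially known from these works, and we include its proof.

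Let $n$ be the largest power of two with $3n+2\le N$, so that $n^2=\Theta(V)$. We say that the vertex $(t-y+2n+1,\;y+2)$ has *time* $t$ and *height* $y$. Every edge joins some time $t$ to time $t+1$, and we say that it belongs to *step* $t$. Horizontal edges are *flat*, and vertical edges *rise* by one.

For $0\le t<n$, let $\phi(t)$ be obtained by reversing the $\log n$ bits of $t$. The weights $w_0$ are $n^2+\phi(t)$ on the rising edges of step $t$ for $0\le t<n$, and $n^2$ on all other edges.

For integers $0\le\theta,b<n$, the *line* $(\theta,b)$ starts at time $0$ and height $b$, and ends at time $n$. It rises at step $t$ exactly when $\phi(t)<\theta$. We call $\theta$ its *slope*. No line touches the boundary of the grid.

For a power of two $\ell\le n$, *block $g$ at scale $\ell$* is the interval $[gn/\ell,(g+1)n/\ell)$. Bit reversal has two properties that we use repeatedly:

- The steps $t$ with $\phi(t)$ in a given block form one residue class modulo $\ell$.
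- On a dyadic interval $[i\ell,(i+1)\ell)$, the values of $\phi$ form one residue class modulo $n/\ell$.

**Lemma 2.3.** Every subpath of a line is the unique $w_0$-shortest path between its ends. Two vertices whose times differ by $L\ge1$ lie together on at most $4n/L$ lines.

*Proof.* A subpath with $L$ edges weighs less than $(L+1)n^2$, so it beats every path with more edges. A competitor with $L$ edges uses the same steps and rises equally often. The line rises at the cheapest of these steps, which proves uniqueness.

Two lines through the given vertices rise equally often between them. Their sets of rising steps are nested, so these sets agree between the two vertices. The $L$ steps include a dyadic interval of length $\ell>L/4$, and at most $n/\ell$ slopes have a given set of rising steps on that interval. The slope and one vertex determine the line. ∎

## 3 Concatenation in Grid Graph

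The idea of the lower bound is that a long pair lies on few lines. A small hopset therefore has small total length on some line, and we can finish with a one-dimensional count.

In a multigraph whose nodes are arranged in a row, the *load* of a gap between consecutive nodes is the number of edges spanning it. The following lemma and the use of loads come from Dinitz, Elkin and Solomon (2010). See Bhore and Milenković (2025) for related all-pairs bounds on a line.

**Lemma 3.1.** If every gap has load at most $D$, then at most $\binom{D+i}{i}$ nodes are reachable from a given node by rightward paths with at most $i$ edges.

*Proof.* Consider a breadth-first tree of these paths. It has one node if $D=0$ or $i=0$. If it has more than one node, remove the subtree of the child of the root that contains the rightmost node. This subtree has depth at most $i-1$. The remaining tree has load at most $D-1$, because the removed path to the rightmost node spans all its gaps. Induction and Pascal's identity finish the proof. ∎

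**Theorem 3.2.** For every $1\le k\le V$, there is a set of $O(V\lambda_k)$ pairs that is a $k$-hopset for all weights on the grid. Every $k$-hopset for $w_0$ contains $\Omega(V\lambda_k)$ pairs that each lie on a line.

*Proof.* **Lower bound.** Let $H_0$ consist of the hopset pairs that lie on a line. By uniqueness of shortest paths, an exact chain between two vertices of a line moves monotonically along that line.

By Lemma 2.3, each pair contributes at most $4n$ to the sum of the loads over all steps of all $n^2$ lines. Some line therefore has total load at most $4|H_0|/n$. At least $n/2$ of its steps have load at most
$$D=\lfloor 8|H_0|/n^2\rfloor .$$
Every step has positive load, so $D\ge1$. Keep $n/2$ of these steps and contract the others. Any two of the resulting nodes are still joined by a monotone path with at most $k$ edges.

A middle gap separates at least $n^2/16$ pairs of nodes. The path of such a pair uses one of at most $D$ edges across this gap. For some $i$, it uses at most $i$ edges on the left and at most $k-1-i$ on the right. Lemma 3.1 gives

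$$
\frac{n^2}{16}\le D\sum_{i+j=k-1}\binom{D+i}{i}\binom{D+j}{j}=D\binom{2D+k}{k-1}.\tag{1}
$$

Suppose first that $k>\log V$, and put $r=2D+1$. The right side of (1) equals $D\binom{2D+k}{r}\le(2e(1+k/r))^r$. The last expression increases with $r$. At $r=c\lambda_k$, its logarithm is $O(c\log(1/c))\log V$, which is too small for (1) if $c$ is a small constant. Hence $D=\Omega(\lambda_k)$.

If $k\le\log V$, the right side of (1) is at most $k\binom{2D+k}{k}\le(2e(2D+k)/k)^k$. Thus $2D+k\ge c'kV^{1/k}$ for an absolute constant $c'>0$. This gives $D=\Omega(\lambda_k)$ when $c'V^{1/k}\ge2$. Otherwise $\lambda_k=O(\log V)$, and we apply the first case with $\lfloor\log V\rfloor+1$ hops.

**Upper bound.** The *level* of a vertex is the largest $j$ such that $2^j$ divides one of its coordinates. We use three facts.

- There are at most $2V/2^j$ vertices of level at least $j$.
- Only $O(2^j)$ of them are within $\ell_\infty$ distance $2^{j+1}$ of a given vertex.
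- A path whose levels are all below $j$ stays inside one dyadic square of side $2^j$.

Fix any weights and a shortest path $P$ from $s$ to $t$. Let $z$ be a vertex of maximum level $r$ on $P$. It suffices to find a chain whose vertices occur in order along $P$. For $k=1$, take all pairs.

*Case $2\le k\le\log V$.* Put $a=(\log V)/k$ and $h=\lfloor k/2\rfloor$. For all integers $0\le i<h$ and $0\le j\le\lceil(i+1)a\rceil$, include the pairs $u,v$ with
$$\operatorname{level}(u)\ge ia,\qquad \operatorname{level}(v)\ge j,\qquad \|u-v\|_\infty\le2^{j+1}.$$
Each $i$ contributes $O(V2^{-ia}\sum_j2^j)=O(V^{1+1/k})$ pairs. If $k$ is odd, also include all pairs of vertices of level at least $ha$. There are $O(V^{2}2^{-2ha})=O(V^{1+1/k})$ of these.

Set $u_0=s$ and $v_0=t$. For $1\le i\le h$, set $u_i=v_i=z$ if $r\le ia$. Otherwise let $u_i$ and $v_i$ be the first and last vertices of $P$ of level at least $ia$.

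If $u_i\ne u_{i+1}$, then $u_i$ has level at least $ia$, and the pair was included with $j=\min\{r,\lceil(i+1)a\rceil\}$. The same holds for $v_i,v_{i+1}$. For even $k$ we have $ha=\log N\ge r$, so $u_h=v_h$. For odd $k$, at most one further pair joins $u_h$ to $v_h$.

*Case $\log V<k<8\log V$.* Use the previous set with $\lfloor\log V\rfloor$ hops.

*Case $k\ge8\log V$.* Let $a\ge1$ be the largest integer with $4^a\le k/(2\log V)$. For each $0\le i\le(\log N)/a$, include all pairs on the boundary of a common dyadic square of side $2^{ia}$. Each $i$ contributes $O(V)$ pairs, for a total of $O(V\lambda_k)$.

Cut $P$ at its first and last vertices of level at least $ia$, for every $i\le r/a$. This gives at most $2\log V$ parts. For each part there is an $i$ such that both its ends have level at least $ia$ and it lies in one closed dyadic square of side $2^{(i+1)a}$. That square consists of $4^a$ squares of side $2^{ia}$.

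To traverse the part, repeatedly choose a small square containing the next edge, and jump to the last vertex of the part on its boundary. No small square is chosen twice. The whole chain thus has at most $2\cdot4^a\log V\le k$ hops. ∎

## 4 Arbitrary Tables in Grid Graph

The proof above needs every released number to be the length of a subpath. We now remove this assumption.

The general idea is as follows. A few table entries can determine only a family of paths of small rank. We show that such a family contains very few typical batches of random queries. Every batch must be answered by some small set of entries, so the table must be large. Treating many queries at once follows Pătraşcu and Thorup (2006), and the use of many scales is modeled on the butterfly argument of Pătraşcu (2011).

A *segment* is a tuple $\sigma=(\theta,b,t_0,t_1)$ of integers with
$$n/2\le\theta<n,\qquad 0\le b<n,\qquad 0\le t_0<n/4,\qquad 3n/4\le t_1<n .$$
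There are $n^4/32$ segments. Each represents the part of the line $(\theta,b)$ from time $t_0$ to time $t_1$. For $x\in\mathbb R^E$, let $x(\sigma)$ be the sum of $x$ along this path. The *rank* of a set of segments is the rank of their edge-incidence vectors.

Let $2\le\ell\le n/4$ be a power of two, and let $i\in\{0,1\}$. The *tube* of $\sigma$ at scale $\ell$ and end $i$ is the triple $(g,I,y)$, where

- $g$ is the block at scale $\ell$ that contains $\theta$, so that $g\ge1$;
- $I$ is the dyadic interval of length $\ell$ that contains $t_i$;
- $y$ is the height of the line $(\theta,b)$ at the first time in $I$.

**Lemma 4.1 (Rank).** At each scale and each end, a set of segments of rank $R$ has at most $12R$ distinct tubes.

*Proof.* Fix the scale $\ell$ and a block $f$. Form a graph on the time–height pairs $\{0,\dots,n\}\times\mathbb Z$. At step $t$, it has all rising edges if $\phi(t)$ is below block $f$, all flat edges if $\phi(t)$ is above block $f$, and no edges otherwise. Its components are paths, which we call *$f$-strands*. Each covers at most $\ell$ consecutive times.

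For an $f$-strand $A$, define $x_A\in\mathbb R^E$ as follows. On a rising edge from $p$ to $q$, put $x_A=\mathbf 1_A(q)-\mathbf 1_A(p)$. On flat edges, put $x_A=0$.

Consider a segment $\sigma$ from $p_0$ to $p_1$ whose slope is in block $g$. If $g<f$, every rising edge of $\sigma$ lies within an $f$-strand and contributes zero. If $g>f$, every flat edge of $\sigma$ lies within an $f$-strand, so $\mathbf 1_A$ changes only along rising edges and the sum telescopes. Therefore

$$
x_A(\sigma)=\begin{cases}0,& g<f,\\ \mathbf 1_A(p_1)-\mathbf 1_A(p_0),& g>f.\end{cases}\tag{2}
$$

Fix the end $i$. Label $\sigma$ by $(g,A)$, where $A$ is the $(g-1)$-strand containing $p_i$. Since $\ell\le n/4$, this strand contains the opposite endpoint of no segment.

Choose one segment for each label with $g$ even, and evaluate the corresponding vectors $x_A$ on these segments. By (2), the vector of the label $(g,A)$ gives $\pm1$ on its own segment. It gives zero on the other chosen segments in block $g$, and on all segments in blocks at most $g-2$. The evaluation matrix is triangular with nonzero diagonal, so the chosen segments are linearly independent. The same holds for odd $g$. Hence there are at most $2R$ labels.

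Finally, a label $(g,A)$ allows at most six tubes. The strand $A$ meets at most two dyadic intervals $I$. Extend $A$ to the path $\Lambda$ that rises exactly when $\phi(t)<(g-1)n/\ell$. The line of $\sigma$ meets $\Lambda$ at time $t_i$. Within $I$, it rises whenever $\Lambda$ does and at no more than two other steps. So $y$ is the height of $\Lambda$ at the first time in $I$, minus $0$, $1$ or $2$. ∎

**Lemma 4.2 (Counting).** Let $B$ be a power of two with $2\le B\le n^2/16$, and put
$$M=\frac{n^2}{16B},\qquad h=\left\lceil\frac{\log(n/8)}{\log B}\right\rceil .$$
Let $S\ge M$ and $\rho\ge1$. Suppose that each segment is assigned at most $k$ indices from $\{1,\dots,S\}$. Suppose also that, for every set $C$ of at most $kM$ indices, the segments whose indices all lie in $C$ have rank at most $R=\rho kM$. Then

$$
\left(\frac{16eBS}{n^2}\right)^{k}\ge\frac{n^2}{(600\rho k)^{2h+1}}.\tag{3}
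$$

*Proof.* Choose scales $n/4=\ell_0>\dots>\ell_h=2$ with consecutive ratios at most $B$.

A tube $(g,I,y)$ at scale $\ell_{j-1}$ leaves at most $2B$ possibilities for the tube at the same end and scale $\ell_j$. Indeed, the new block is determined, and there are at most $B$ new intervals. Each interval allows at most two heights, since $g$ determines all steps in $I$ but one. We call these possibilities the *children* of the tube. A uniformly random segment has a given tube at scale $\ell$ with probability at most
$$\frac2\ell\cdot\frac{4\ell}{n}\cdot\frac1n=\frac8{n^2}.$$

A *batch* is a sequence $(\sigma_1,\dots,\sigma_M)$ of segments. For $i\in\{0,1\}$ and $1\le j\le h$, let $T_{ij}$ be its set of tubes at end $i$ and scale $\ell_j$. Let $c_{\mu ij}$ count the members of $T_{ij}$ that are children of the tube of $\sigma_\mu$ at end $i$ and scale $\ell_{j-1}$. For a uniformly random batch,
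$$\mathbb E\,c_{\mu ij}\le1+M\cdot2B\cdot\frac8{n^2}=2.$$
Call a batch *typical* if these $2hM$ numbers sum to at most $8hM$. By Markov's inequality, at least half of all batches are typical.

Fix a set $Q$ of segments of rank at most $R$. A typical batch drawn from $Q$ is determined by the following data.

1. **The lines of its segments, in order.** The tube at end $0$ and scale $n/4$ determines $b$ and leaves four slopes. By Lemma 4.1, there are at most $(48R)^M$ choices. The lines determine all tubes at scale $\ell_0$.
2. **The $2h$ sets $T_{ij}$.** Each consists of at most $M$ out of at most $12R$ tubes, so each has at most $(12eR/M)^M$ choices.
3. **The child taken at each scale.** For each $\mu,i,j$, record the position of the tube of $\sigma_\mu$ among the $c_{\mu ij}$ candidates in $T_{ij}$. These are $2hM$ positive integers with sum at most $8hM$, so there are at most $2^{8hM}$ choices.
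4. **The last bits of $t_0$ and $t_1$ for each segment.** There are $4^M$ choices.

Thus $Q$ supplies at most $[192R\,(192eR/M)^{2h}]^M$ typical batches.

Every batch uses at most $kM$ indices. A set of at most $kM$ indices is a union of $k$ sets of size at most $M$, so there are at most $(eS/M)^{kM}$ such sets. Consequently,
$$
\frac12\left(\frac{n^4}{32}\right)^M\le\left(\frac{eS}{M}\right)^{kM}\left[192\rho kM\,(192e\rho k)^{2h}\right]^M .
$$
Taking $M$-th roots and using $n^4/(64M)\ge n^2/2$ gives (3). ∎

**Theorem 4.3.** Let $1\le k\le\log V$, $S\ge V$ and $\alpha\ge0$. Suppose that one of the following holds on the grid.

**(a)** For every $w$, there is a list of $S$ real numbers such that every distance is within $\alpha$ of a signed sum of at most $k$ of them.

**(b)** A deterministic procedure answers each distance query by adaptively reading at most $k$ cells of a table with $S$ cells of $\omega=\log^{O(1)}V$ bits. For all positive integer weights at most $(2\alpha+1)V^{3/2}$, some table makes all its answers accurate to within $\alpha$.

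Then, with $u=(\log V)/k$,
$$\log(S/V)\ge u-O\!\left(\sqrt{u\log\log V}\right).$$
In particular, $S\ge V^{1+1/k-o(1)}$ for fixed $k$, and $S=V\log^{O(1)}V$ requires $k=\Omega(\log V/\log\log V)$.

*Proof.* We may assume $S\le V^2$. Take $\log B=\lceil\sqrt{u\log\log V}\rceil$, and let $M$ and $h$ be as in Lemma 4.2.

For $x\in[0,1]^E$, put $w_x=(n+1)w_0+x$. The weights $w_0$ are integers and a segment has at most $n$ edges. By Lemma 2.3, every segment therefore remains shortest under $w_x$. We verify the hypothesis of Lemma 4.2 in each case.

**(a)** Choose $x$ so that the entries of $w_x$ are linearly independent over $\mathbb Q$. Consider the vectors, indexed by vertex pairs, whose entries are exactly signed sums of at most $k$ members of some list of $S$ reals. They form a finite union of linear subspaces, which is a closed cone. Every positive multiple of $d_{w_x}$ is within $\alpha$ of this cone, so $d_{w_x}$ belongs to it.

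Assign to each segment the list entries in an exact representation of its length. The lengths of the segments assigned within $C$ span a $\mathbb Q$-vector space of dimension at most $|C|$. By the independence of the weights, this dimension equals the rank of those segments. The hypothesis holds with $\rho=1$.

**(b)** Use the weights $(\lfloor2\alpha\rfloor+1)w_x$ with $x\in\{0,1\}^E$. An accurate answer for the ends of $\sigma$ then determines $x(\sigma)$. Put $\rho=\omega+2\log V+3$.

A *partial table* specifies the addresses and contents of at most $kM$ cells. There are at most $(2S2^\omega)^{kM}\le2^{(\rho-2)kM}$ partial tables. Each determines the set $Q$ of segments whose queries read only these cells, together with their answers. Call it *bad* if $Q$ has rank greater than $\rho kM$.

A linear system of rank $r$ is satisfied by at most a $2^{-r}$ fraction of $\{0,1\}^E$. The answers of a bad partial table are therefore accurate for at most a $2^{-\rho kM}$ fraction of the vectors $x$. By a union bound, there is an $x$ for which no bad partial table is accurate.

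Take an accurate full table for this $x$, and assign to each segment the cells that its query reads. No restriction of this table is bad, so the hypothesis holds.

In both cases $\log(600\rho k)=O(\log\log V)$ and $2h+1=O(\log V/\log B)$. Taking logarithms in (3) and dividing by $k$ gives
$$
\log(S/V)\ge u-\log B-O(1)-O\!\left(\frac{u\log\log V}{\log B}\right).
$$
The choice of $B$ completes the proof. ∎

Case (a) covers synthetic graphs with arbitrary auxiliary vertices in which distances are approximated by paths of $k$ edges. For fixed $k$, Theorem 3.2 shows that its exponent is optimal. Case (b) with $\alpha=0$ is the lower bound for exact distance oracles.

## 5 Error of Private Concatenation

A *$k$-piece mechanism* fixes a set $H$ of pairs and publishes $d_w(u,v)+Z_{uv}$ for each pair in $H$. The law of the vector $Z$ does not depend on $w$, and the published vector must be $(\epsilon,\delta)$-DP. A query is answered by summing the published values along a $k$-chain, which may be selected by any rule.

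The mechanism has *error* $\alpha$ if, for every $w$, with probability at least $2/3$ all published values and all answers are within $\alpha$ of the corresponding distances. The grid algorithm of Fan and Li is a $3$-piece mechanism.

Theorem 3.2 controls $|H|$. It remains to show that correlating the noise cannot avoid the factor $\sqrt{|H|}$ charged by composition. For this we apply the covariance method of Kasiviswanathan et al. (2010) and Edmonds, Nikolov and Ullman (2020) to random connected cuts of the grid.

**Theorem 5.1.** Let $0<\epsilon<1$, $0<\delta\le\epsilon/30$ and $1\le k\le V$. Every $k$-piece mechanism on the grid has error $\Omega(\sqrt{V\lambda_k}/\epsilon)$. Some $k$-piece mechanism has error
$$O\!\left(k\sqrt{V\lambda_k\log V\log(1/\delta)}\,/\epsilon\right).$$

*Proof.* **Upper bound.** Take $H$ from Theorem 3.2. Its distance vector has $\ell_2$ sensitivity at most $\sqrt{|H|}$. The Gaussian mechanism (Dwork and Roth, 2014) is therefore private with standard deviation $O(\sqrt{|H|\log(1/\delta)}/\epsilon)$. Answer each query by its shortest noisy $k$-chain. Every answer is within $k\|Z\|_\infty$ of the truth, and a Gaussian tail bound gives the claim.

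**Lower bound.** Suppose that the error is $\alpha>0$, and run the mechanism on $(k+2)\alpha w_0$. When it succeeds, the true length of each selected chain exceeds the distance by at most $(k+1)\alpha$. All lengths are multiples of $(k+2)\alpha$, so these chains are exact. Thus $H$ is a $k$-hopset for $w_0$.

By Theorem 3.2, $H$ has $\Omega(V\lambda_k)$ pairs on lines, all between interior vertices. Discard those whose row and column differences both equal one. At most $V$ pairs are discarded, while the $n^2$ edges of the lines of slope zero must belong to $H$ and are kept. So $\Omega(V\lambda_k)$ pairs remain. By symmetry, assume that at least half of them have row difference other than one.

Mark rows independently with probability $1/2$. Call an interior row *free* if it is marked and the next row is not. Each pair under consideration has both ends in free rows with probability at least $1/16$. Fix a marking for which $m=\Omega(V\lambda_k)$ pairs have this property, and restrict $Z$ to these $m$ coordinates.

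No two free rows are adjacent. Color the bands of consecutive non-free rows alternately red and blue. Then make the entire first column red and the entire last column blue. Both color classes are connected, and every uncolored vertex has a neighbor of each color. Color the remaining vertices independently and uniformly. Both classes stay connected.

Put $\gamma=\lfloor1/\epsilon\rfloor$. Give weight $0$ to monochromatic edges and weight $\gamma$ to all others. The distance vector $\Delta\in\mathbb R^m$ has entry $\gamma$ on bichromatic pairs and $0$ elsewhere, so
$$
\mathbb E\,\Delta\Delta^{\top}=\frac{\gamma^2}{4}\left(I+\mathbf 1\mathbf 1^{\top}\right)\succeq\frac{\gamma^2}{4}I.\tag{4}
$$
Lowering one bichromatic edge to zero makes every distance zero. By group privacy, $Z$ and $Z+\Delta$ satisfy the inequality of Definition 2.1 in both directions with parameters $(1,0.1)$, for every coloring.

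Define
$$\Sigma=\alpha^2I+\mathbb E\left[ZZ^\top\mathbf 1\{\|Z\|_\infty\le\alpha\}\right],$$
so that $\operatorname{tr}\Sigma\le2m\alpha^2$. For a fixed coloring, put $q=\Delta^\top\Sigma^{-1}\Delta$ and $X=\Delta^\top\Sigma^{-1}Z$. Then $\mathbb E[X^2\mathbf 1\{\|Z\|_\infty\le\alpha\}]\le q$. Hence $X$ lies in $J=[-10\sqrt q,10\sqrt q]$ with probability at least $2/3-1/100>0.65$.

Adding $\Delta$ to $Z$ adds $q$ to $X$. By privacy, $X$ lies in each of $J-q$ and $J+q$ with probability at least $0.55/e>0.2$. The three probabilities sum to more than one, so the intervals overlap and $q\le400$.

Averaging over colorings and using (4), we obtain
$$
400\ge\frac{\gamma^2}{4}\operatorname{tr}\Sigma^{-1}\ge\frac{\gamma^2m^2}{4\operatorname{tr}\Sigma}\ge\frac{\gamma^2m}{8\alpha^2}.
$$
Therefore $\alpha=\Omega(\sqrt m/\epsilon)$. ∎

The assumption of data-independent noise cannot be dropped. Tofighi Mohammadi and Ebrahimi (2026, Theorem 1.1) release all distances of a planar graph under $(\epsilon,\delta)$-DP with error $\tilde O(V^{1/4}/\epsilon)$. Keeping only their estimates for the pairs of Theorem 3.2 gives a private output of the optimal size $O(V\lambda_k)$, whose $k$-chains have error $\tilde O(kV^{1/4}/\epsilon)$.

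## 6 Conclusion

In this paper, we determined the number of distances needed to concatenate all distances of a weighted grid in $k$ pieces. For the three-piece design of Fan and Li, the number of released pairs can be lowered from $O(V^{3/2})$ to $\Theta(V^{4/3})$. With data-independent noise, the error can be lowered from $\tilde O(V^{3/4})$ to $\tilde\Theta(V^{2/3})$. The size exponent remains necessary for arbitrary tables with deterministic queries.

We do not have a matching upper bound in the cell-probe model, because finding the best chain may take many more than $k$ probes. We also leave open whether a superconstant cell-probe bound holds for unweighted planar graphs.
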